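# LOWER BOUNDS FOR THE LENGTH OF CONFIDENCE INTERVALS WITH AVERAGE COVERAGE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nychka argued that a curve estimate, plus or minus a normal quantile times its root mean squared error, has nearly correct average coverage. We ask how far this approximation can be turned into a guarantee. The setting is equally spaced normal regression with known variance, with coverage required uniformly over a known periodic Sobolev ball of integer order $m$. At every fixed level, any valid procedure is asymptotically longer in the worst case, by a factor strictly above one, than Nychka's formula evaluated at the minimax risk.

When the noncoverage $\alpha$ tends to zero more slowly than $(\log n/n)^{1/(2m)}$, we find the exact asymptotic minimum of a common, nonrandom length. The normal quantile is replaced by a multiple of $\alpha^{-1/(4m+2)}\{\log(1/\alpha)\}^{m/(2m+1)}$. The constant comes from a weak-type Gagliardo–Nirenberg inequality, whose best constant we find for every $m$. Using one centre for all such levels doubles the length. Letting the lengths vary removes the logarithm but not the power of $\alpha$.

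Subject Classification: Primary 62G15, Secondary 62G08, 62C20

Key Words and Phrases: Average coverage, minimax length, Pinsker's bound, equivalent kernel.

## SECTION 1

Suppose that a curve is observed with noise,

$$Y_k=f(t_k)+e_k,\qquad t_k=k/n,\quad k=1,\dots,n,$$

where the errors are independent $N(0,\sigma^2)$ and $f$ belongs to

$$\mathcal F=\{f\text{ of period }1:\ f^{(m-1)}\text{ absolutely continuous},\ \|f^{(m)}\|\le B\}.$$

Here $\|\cdot\|$ is the $L^2$ norm, and $\sigma$, $B$ and the integer $m\ge1$ are known. Let $\tau$ be a knot drawn uniformly, independently of the data. A *band* is a family of data-dependent, possibly randomized intervals $\mathcal C(t_k)$. Its average coverage probability is $P_f\{f(\tau)\in\mathcal C(\tau)\}$.

Wahba (1983) found by simulation that Bayesian spline intervals do well by this criterion. Nychka (Mimeo Series 1699) traced the effect to the near normality of the standardized error at $\tau$. This led him to the intervals $\hat f(t_k)\pm z\hat T^{1/2}$, where $z$ is the upper $\alpha/2$ normal quantile and $\hat T$ estimates the mean squared error. He suggested that they would work for other estimators as well.

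We study the limits of this recipe when every procedure is allowed. Call a band *$\alpha$-honest* if its average coverage is at least $1-\alpha$ for all $f\in\mathcal F$. Let $\ell_n(\alpha)$ be the infimum of $\sup_{f\in\mathcal F}E_f|\mathcal C(\tau)|$ over $\alpha$-honest bands. Let $W_n(\alpha)\ge\ell_n(\alpha)$ be the same infimum when all the intervals must have one nonrandom length.

The minimax mean squared error is asymptotic to Pinsker's quantity $R_n$, which is of order $r_n^2$, where

$$r_n=B^{1/(2m+1)}(\sigma^2/n)^{m/(2m+1)} .$$

The recipe therefore proposes the length $2z\sqrt{R_n}$. We show that this cannot be attained at any fixed $\alpha\in(0,1)$:

$$\liminf_{n\to\infty}\ \ell_n(\alpha)\big/\big(2z\sqrt{R_n}\big)>1. \tag{1.1}$$

At high levels the recipe has the wrong order. Put $q=4m+2$ and $L=\log(1/\alpha)$, and suppose that $\alpha=\alpha_n$ satisfies

$$\alpha\to0,\qquad \alpha\,(n/\log n)^{1/(2m)}\to\infty. \tag{1.2}$$

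We prove that

$$W_n(\alpha)\sim D_n(\alpha):=r_n\left\{\frac{M_m(2L)^{2m}}{\alpha}\right\}^{1/q},\qquad \ell_n(\alpha)\asymp r_n\,\alpha^{-1/q}, \tag{1.3}$$

with an explicit constant $M_m$. The optimal centre for $W_n$ depends on $\alpha$. If one centre must serve at all these levels, as in the recipe, the best common length is asymptotically $2D_n(\alpha)$.

The closest earlier work is of two kinds. Cai, Low and Ma (2014) found rates of adaptation over Lipschitz classes for bands that may miss a small set of points. Armstrong, Kolesár and Plagborg-Møller (2022) computed the worst average coverage of intervals centred at a linear shrinkage estimate, given moments of its bias. They showed that the normal quantile can fail for those intervals and gave a valid replacement. We know of no earlier lower bound over all bands that gives (1.1) or the dependence on $\alpha$ in (1.3). In the language of Ma, Verchand and Samworth (2024), $W_n/2$ is a minimax quantile. The benefit of letting an estimator depend on the level is familiar from mean estimation (Devroye et al. (2016)).

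Several of our tools are borrowed. Reducing an exact constant to an extremal problem follows Korostelev (1993) and Donoho (1994). Rare signals just below a detection threshold appear in Donoho and Johnstone (1994). The exponent $q$ is the one at which $L^p$ rates over $\mathcal F$ change form (Nemirovskii (1985)).

Our bounds concern the worst case over $\mathcal F$, so they do not contradict Nychka's limit theorem for a fixed $f$. We do not find the exact constant in (1.1) or in the second half of (1.3). At the 95% level the gap in (1.1) is small: for $m=2$, the upper bound in Theorem 5.1 evaluates numerically to about 2%.

Section 2 constructs the prior behind (1.1). Section 3 introduces $M_m$ and the examples behind (1.3). Section 4 describes bands that attain (1.3). Section 5 states and proves the theorems, using lemmas from Appendix A. The constant $M_m$ is computed in Appendix B.

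## SECTION 2

After dividing the data by $B$ we may take $B=1$. Put $\varepsilon=\sigma/\sqrt n$ and $\hat\theta_l=n^{-1}\sum_kY_ke^{-2\pi ilt_k}$. Pinsker's weights are $a_l=(1-(|l|/\omega)^m)_+$, where $\omega$ solves

$$\varepsilon^2(2\pi\omega)^{2m}\sum_l a_l(1-a_l)=1. \tag{2.1}$$

The quantity $R_n=\varepsilon^2\sum_l a_l$ is the asymptotic minimax risk (Pinsker (1980), Nussbaum (1985)). Riemann sums give $\sum a_l\asymp\omega\asymp n^{1/(2m+1)}$ and $\sum a_l^2/\sum a_l\to2m/(2m+1)$.

Under Pinsker's Gaussian prior, the posterior intervals have asymptotic length $2z\sqrt{R_n}$. We perturb this prior without changing its covariance. The perturbation lowers the coverage of these intervals to first order, while the gain from choosing other intervals is of smaller order.

Let $\phi$ be the standard normal density and $\mathrm{He}_d$ its Hermite polynomials. Choose $d\in\{4,6,8\}$ with $\mathrm{He}_{d-1}(z)>0$. This is possible for every $z>0$. Indeed, with $y=z^2$, the three values of $\mathrm{He}_{d-1}(z)/z$ are

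$$y-3,\qquad y^2-10y+15,\qquad y^3-21y^2+105y-105,$$

which are positive for $y>3$, for $y\le3/2$ and for $3/2\le y\le3$ respectively.

For the rest of this section replace the right side of (2.1) by $1-1/\log n$. Then $s^2:=\varepsilon^2\sum_{l\ne0}a_l\sim R_n$. Let $N$ be the number of integers with $|l|<\omega$. For small $p\ge0$, let $X_1,\dots,X_N$ be independent with density $\phi\,(1+p\,\mathrm{He}_d)$. They have mean 0 and variance 1. Define

$$f(t)=\frac{\varepsilon}{\sqrt N}\sum_{j=1}^NX_j\sum_{l\ne0}\Big(\frac{a_l}{1-a_l}\Big)^{1/2}e^{2\pi il(t-j/N)},\qquad \bar f(t)=\sum_{l\ne0}a_l\hat\theta_le^{2\pi ilt}.$$

Put $U_k=\{f(t_k)-\bar f(t_k)\}/s$. Let $\pi_k$ be the density of $U_k$ given $Y$, and let $H_k^2=\int(\sqrt{\pi_k}-\sqrt\phi)^2$.

**Lemma 2.1** There are $c,C>0$ such that, for all sufficiently small $p$ and large $n$,

a) $P(f\notin\mathcal F)=o(1)$,

b) $P(|U_k|>z)\ge\alpha+cp-Cp^2$ for every $k$,

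c) $n^{-1}\sum_kEH_k^2\le Cp^2$.

*Proof*

a) The quantity $\|f^{(m)}\|^2$ is a quadratic form in $X$. Its nonzero eigenvalues are $\varepsilon^2(2\pi\omega)^{2m}a_l(1-a_l)=O(1/N)$. It therefore has mean $1-1/\log n$ and variance $O(1/N)$, and Chebyshev's inequality applies.

b) The variable $U_k$ has variance 1. It is the sum of $\sum_j\beta_jX_j$ and an independent centred normal variable, where

$$\beta_j=\frac{\varepsilon}{s\sqrt N}\sum_l\{a_l(1-a_l)\}^{1/2}\cos 2\pi l(t_k-j/N).$$

Take the point $j/N$ nearest to $t_k$ modulo 1. All the cosines with $|l|<\omega$ are then nonnegative, and the summands with $N/8\le|l|\le N/4$ are bounded below. Since $s\asymp\varepsilon\sqrt N$, it follows that $\sum_j\beta_j^d\ge c$.

The characteristic function of $U_k$ is $e^{-u^2/2}\prod_j\{1+p(i\beta_ju)^d\}$. We have $\sum\beta_j^2\le1$, and $1+px^d\le e^{x^2/4}$ for all $x$ when $p$ is small. Also

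$$\Big|\prod(1+y_j)-1-\sum y_j\Big|\le\Big(\sum|y_j|\Big)^2\prod(1+|y_j|).$$

Hence the characteristic function differs from $e^{-u^2/2}\{1+p(iu)^d\sum\beta_j^d\}$ by at most $p^2u^{2d}e^{-u^2/4}$. Fourier inversion and integration over $[-z,z]$ give

$$P(|U_k|>z)=\alpha+2p\,\phi(z)\mathrm{He}_{d-1}(z)\sum_j\beta_j^d+O(p^2).$$

c) Write $\mathrm{Ent}$ for relative entropy with respect to the standard normal law. We use the entropy form of the geometric Brascamp–Lieb inequality (Carlen and Cordero-Erausquin (2009)): if unit vectors $v_k$ and weights $c_k\ge0$ satisfy $\sum c_kv_kv_k'=I$, then every random vector $Z$ satisfies

$$\sum_k c_k\,\mathrm{Ent}(v_k'Z)\le\mathrm{Ent}(Z).$$

The same holds when $\sum c_kv_kv_k'\le I$, as is seen by adjoining the eigenvectors of the difference.

Let $Z$ list the real Fourier coefficients of $f-\bar f$ at frequencies $0<l<\omega$, each divided by $\varepsilon\sqrt{a_l}$. When $p=0$, $Z$ is standard normal and independent of $Y$. The law of $X$ has relative entropy at most $Np^2d!$ from its law at $p=0$. Data processing and the chain rule therefore give $E\,\mathrm{Ent}(Z\mid Y)\le Np^2d!$.

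Now $U_k=v_k'Z$ for unit vectors $v_k$, and discrete orthogonality gives $n^{-1}\sum v_kv_k'\le(\varepsilon^2/s^2)I$. Applying the inequality conditionally on $Y$,

$$\frac1n\sum_kE\,\mathrm{Ent}(U_k\mid Y)\le\frac{\varepsilon^2N}{s^2}\,p^2d!\le Cp^2 .$$

Finally, $H_k^2\le\mathrm{Ent}(U_k\mid Y)$. ∎

## SECTION 3

At high levels the difficult functions vanish except for rare bumps. A bump should exceed a given height on as large a set as possible, subject to limits on its roughness and its detectability. Accordingly, let $M=M_m$ be the smallest constant such that

$$\big|\{t:|g(t)|\ge x\}\big|\le M\,x^{-q}\,\|g\|^{4m}\|g^{(m)}\|^2\qquad\text{for all }g\in W_2^m(\mathbb R),\ x>0. \tag{3.1}$$

For functions on the line, $\|\cdot\|$ is the norm of $L^2(\mathbb R)$. The ratio of the two sides is unchanged by dilation.

The answer involves the equivalent kernel of a smoothing spline of order $m$ (Silverman (1984)),

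$$K(t)=\frac1\pi\int_0^\infty\frac{\cos ut}{1+u^{2m}}\,du .$$

Appendix B proves that $M_1=1/4$ and that, for $m\ge2$,

$$M_m=\frac{(2m+1)^{2m+1}}{(2m)^{2m}}\ \max_{0<d\le3/2}\ d\left\{\frac{K(0)+K(d)}2\right\}^{2m+1}. \tag{3.2}$$

For $m\ge2$ a sum of two translates of $K$ is extremal. In particular $M_2\approx0.0305$.

Assume (1.2). Let $\rho$ be either $\varepsilon\sqrt{2L}$ or $\varepsilon$, and define a height and a horizontal scale by

$$D=(M\rho^{4m}/\alpha)^{1/q},\qquad h=\rho^2/D^2.$$

The first choice of $\rho$ gives $D=D_n(\alpha)$, and the second gives $D=r_n(M/\alpha)^{1/q}$. In both cases

$$\frac{h^{2m}}{D^2}=\frac{h^{2m+1}}{\rho^2}=\frac\alpha M,\qquad \frac h\alpha\to0,\qquad h\sqrt n\to\infty,\qquad \frac{D\sqrt n}{\log n}\to\infty. \tag{3.3}$$

**Lemma 3.1** Fix $\kappa\in(0,1)$. For large $n$ there is a random triple $(f_0,f_1,\tau')$, consisting of two members of $\mathcal F$ and a knot, with $f_0(\tau')=0$ and $|f_1(\tau')|>\kappa D$, and with the following properties. Let $P_i$ be the joint law of the triple and the data when the data come from $f_i$. For any $G\ge0$ put $\bar G=\sup_{f\in\mathcal F}E_fG(f,\tau,Y)$, where $Y$ includes any randomization. Then

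a) $E_1G(f_1,\tau',Y)\le(\kappa+o(1))\,\bar G/\alpha$,

b) $E_0G(f_0,\tau',Y)\le C\bar G$, where $C$ depends only on $m$ and $\kappa$,

c) given the triple, $\log(dP_1/dP_0)$ is $N(\mu^2/2,\mu^2)$ under $P_1$, where $\mu^2\sim\kappa^2\rho^2/\varepsilon^2$ uniformly.

*Proof*

There is a smooth $g$, supported in some interval $(0,a)$, such that $\|g\|=1$ and the open set $S=\{|g|>1\}$ has $|S|\ge\kappa M\|g^{(m)}\|^2$. To obtain it, take a near extremal of (3.1) with $x=1$ and multiply it by a number slightly above 1. Approximate this in $W_2^m$, and hence uniformly, by a smooth function of compact support. Then dilate and translate.

For $j\le J=\lfloor1/(ah)\rfloor$ put $g_j(t)=\kappa D\,g(t/h-(j-1)a)$. These bumps have disjoint supports. By (3.3),

$$\|g_j^{(m)}\|^2=\kappa^2hM\|g^{(m)}\|^2/\alpha\le\kappa h|S|/\alpha.$$

Thus any sum of at most $N=\lfloor\alpha/(\kappa h|S|)\rfloor$ distinct bumps lies in $\mathcal F$. Note that $N\to\infty$ and $N/J\to0$. Because $nh\to\infty$, each set $S_j=\{|g_j|>\kappa D\}$ contains at least $n_0=(1-o(1))nh|S|$ knots.

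Let $f_1$ be the sum of $N$ distinct bumps chosen uniformly. Choose one of them, $g_j$, uniformly. Put $f_0=f_1-g_j$, and let $\tau'$ be a uniform knot of $S_j$.

a) Given $f_1$, no knot has probability above $1/(Nn_0)=(\kappa+o(1))/(n\alpha)$, and under $P_1$ the data are independent of $\tau'$.

b) Given $f_0$, the index $j$ is uniform on $J-N+1$ values. No knot has probability above $1/\{(J-N+1)n_0\}\le C/n$, and under $P_0$ the data are independent of $\tau'$.

c) This is a normal shift with $\mu^2=\sigma^{-2}\sum_kg_j(t_k)^2\sim\kappa^2D^2h/\varepsilon^2$. ∎

## SECTION 4

The bands attaining (1.3) are built from the partial sums

$$F_\nu(t)=\sum_{|l|\le\nu}\hat\theta_le^{2\pi ilt}.$$

We begin with a centre that does not depend on $\alpha$. It uses block thresholding (Hall, Kerkyacharian and Picard (1998)), with thresholds that grow with frequency as in Delyon and Juditsky (1996). The frequency blocks are very wide and randomly offset, so that a bump is seldom split between two of them.

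Write $\|v\|_{t,w}^2=\int_{t-w}^{t+w}v^2$. Fix $\eta\in(0,1/10)$ and constants $Q\ge1$, $A\ge2$ and $\Lambda>A^2$. Let $V$ be uniform on $[0,1]$, independent of everything else, and put

$$\nu_j=\varepsilon^{-2/(2m+1)}\Lambda^{j+V},\quad w_j=2Q/\nu_j,\quad L_j=(2m+1)(j+V)\log\Lambda,\quad\rho_j=\varepsilon\sqrt{2L_j}.$$

Let $J$ be the last index with $\nu_J\le n^{3/4}$. For $0\le j<J$ put $\Delta_j=F_{\nu_{j+1}}-F_{\nu_j}$, and let $I_j(t)$ be the indicator of $\|\Delta_j\|_{t,w_j}>(1+2\eta)\rho_j$. The first centre is

$$\hat f=F_{\nu_0}+\sum_{0\le j<J}I_j\Delta_j. \tag{4.1}$$

This estimate discards undetectable bumps, so it needs a half-length of about $D_n(\alpha)$. Moving the centre towards a suspected bump, by at most half that amount, lets an interval of half the length contain both the background and the bump. With $\rho=\varepsilon\sqrt{2L}$ and $x_j=\nu_jh$, call $j$ *critical* if $1/(A\Lambda)<x_j<A$. The second centre is

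$$\check f=\hat f+\Big[\sum_{j\text{ critical}}(1-I_j)\Delta_j\Big]_{D/2}, \tag{4.2}$$

where $[y]_c$ is the point of $[-c,c]$ nearest to $y$.

When lengths may vary, no threshold is needed. Take $D$ and $h$ corresponding to $\rho=\varepsilon$, and put $F^{(j)}=F_{2^{-j}/h}$ for $0\le j\le\lceil\log_2L\rceil$. For a constant $A_0$, the third band is

$$\mathcal C(t)=\Big[\min_jF^{(j)}(t)-3A_0D,\ \ \max_jF^{(j)}(t)+3A_0D\Big]. \tag{4.3}$$

## SECTION 5

The results use the following conditions.

C1: $t_k=k/n$, and the errors are independent $N(0,\sigma^2)$ with $\sigma$ known.

C2: Coverage is required uniformly over $\mathcal F$, with $m$ and $B$ fixed and known.

C3: $\alpha=\alpha_n$ satisfies (1.2).

Let $\chi_m(\alpha)$ be the infimum of the $\chi$ for which $P(|b+Z|>\chi)\le\alpha$ whenever $Z$ is standard normal, $b$ is independent of $Z$, and $Eb^2\le1/(2m)$. This is the critical value of Armstrong, Kolesár and Plagborg-Møller (2022). The last inequality below is a direct application of their method.

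**Theorem 5.1** Under C1 and C2, for every fixed $\alpha\in(0,1)$,

$$1<\liminf_{n\to\infty}\frac{\ell_n(\alpha)}{2z\sqrt{R_n}}\le\limsup_{n\to\infty}\frac{W_n(\alpha)}{2z\sqrt{R_n}}\le\frac{\chi_m(\alpha)}z\Big(\frac{2m}{2m+1}\Big)^{1/2}.$$

**Theorem 5.2** Under C1–C3,

a) $W_n(\alpha)/D_n(\alpha)\to1$,

b) $c\,r_n\alpha^{-1/q}\le\ell_n(\alpha)\le C\,r_n\alpha^{-1/q}$ for large $n$, where $c,C>0$ depend only on $m$.

**Theorem 5.3** Assume C1 and C2.

a) Let $\alpha$ satisfy C3 and put $\alpha'=\alpha L$. Suppose that $f^*\pm\delta$ is $\alpha$-honest and $f^*\pm\delta'$ is $\alpha'$-honest, for one estimator $f^*$ and nonrandom $\delta,\delta'$. If $\delta'=O(D_n(\alpha'))$, then $\liminf2\delta/W_n(\alpha)\ge2$.

b) For each $\gamma>0$ there is a randomized estimator $\hat f$, not depending on the level, with this property: for every sequence satisfying C3, the band $\hat f\pm(1+\gamma)D_n(\alpha)$ is $\alpha$-honest for large $n$.

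**Corollary 5.1** Assume C1 and C2. Let $f^*$ be any estimator and $\hat T\ge0$ any statistic with $\sup_{\mathcal F}E_f\hat T=O(r_n^2)$. There is a $c>0$ such that, for every sufficiently large fixed $x$,

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}P_f\big\{|f^*(\tau)-f(\tau)|>x\hat T^{1/2}\big\}\ge c\,\frac{(\log x)^{2m}}{x^{4m+2}} .$$

Thus, at the minimax scale, no estimator gives the standardized error a normal tail uniformly over $\mathcal F$. The smoothness that Nychka assumes for cubic splines corresponds to $m=4$.

*Proof of Theorem 5.1*

Use the prior of Section 2. For a set $S\subset\mathbb R$ define the posterior loss

$$\mathcal L_k(S)=\int_{S^c}\pi_k+\phi(z)|S|.$$

Let $E$ be the symmetric difference of $S$ and $[-z,z]$, and put $\delta=\int_E\phi$. Since $\phi'(z)\ne0$, the set $\{|\phi-\phi(z)|\le y\}$ has normal measure at most $Cy$ for all $y>0$. Hence $\int_E|\phi-\phi(z)|\ge\sup_yy(\delta-Cy)\ge c\delta^2$. Also,

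$$|\pi_k-\phi|\le2\sqrt\phi\,|\sqrt{\pi_k}-\sqrt\phi|+(\sqrt{\pi_k}-\sqrt\phi)^2.$$

By Cauchy–Schwarz and $H_k^2\le2$,

$$\begin{aligned}\mathcal L_k(S)-\mathcal L_k([-z,z])&\ge\int_E|\phi-\phi(z)|-\int_E|\pi_k-\phi|\\&\ge c\delta^2-2\sqrt\delta\,H_k-H_k^2\ \ge\ -CH_k^{4/3}.\end{aligned}$$

Take $S=\{\mathcal C(t_k)-\bar f(t_k)\}/s$ and average. Lemma 2.1 b), c) and Jensen's inequality show that every band satisfies

$$P\{f(\tau)\notin\mathcal C(\tau)\}+\phi(z)E|\mathcal C(\tau)|/s\ \ge\ \alpha+2z\phi(z)+cp-Cp^{4/3}. \tag{5.1}$$

Fix $p$ so small that $\gamma=cp-Cp^{4/3}>0$.

Given an $\alpha$-honest band, replace each interval longer than $s/\phi(z)$ by the empty set. This does not increase the loss on the left of (5.1), and it bounds that loss by 2. Therefore the original band satisfies

$$\alpha+\phi(z)\sup_{\mathcal F}E_f|\mathcal C(\tau)|/s+2P(f\notin\mathcal F)\ge\alpha+2z\phi(z)+\gamma.$$

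Lemma 2.1 a) and $s^2\sim R_n$ give the strict lower bound.

For the upper bound use $\sum_la_l\hat\theta_le^{2\pi ilt}$ with the weights (2.1). Its error at $\tau$ is a bias plus an independent normal variable of variance $\varepsilon^2\sum a_l^2\sim2mR_n/(2m+1)$. Since $1-a_l\le(|l|/\omega)^m$, Lemma A.1 and (2.1) bound the second moment of the bias by $(1+o(1))R_n/(2m+1)$. For $\chi>\chi_m(\alpha)$, the worst probability in the definition of $\chi_m$ is strictly below $\alpha$, because $P(|b|\le1)\ge1/2$. That probability is Lipschitz in a rescaling of $b$, so the margin absorbs the $o(1)$ terms. ∎

*Proof of Theorems 5.2 a) and 5.3*

Take $\rho=\varepsilon\sqrt{2L}$. Suppose that $f^*\pm\delta$ is $\alpha$-honest and $f^*\pm\delta'$ is $\alpha'$-honest with $\alpha'\le\alpha L$. For now $\delta$ and $\delta'$ may depend on the data. Let $E=\{|f^*(\tau')|>\delta'\}$.

Lemma 3.1 b) gives $P_0(E)\le C\alpha L$. By Lemma 3.1 c), the log likelihood ratio under $P_1$ has mean $(\kappa^2+o(1))L$ and variance $O(L)$, given the triple. Thus

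$$P_1(E)\le e^{\kappa L}P_0(E)+P_1\{\log(dP_1/dP_0)>\kappa L\}\to0.$$

By Lemma 3.1 a), $|f^*(\tau')-f_1(\tau')|>\delta$ has $P_1$-probability at most $\kappa+o(1)$. Outside these two events, $\kappa D<|f_1(\tau')|\le\delta+\delta'$. Consequently

$$\sup_{f\in\mathcal F}P_f\{\delta+\delta'>\kappa D_n(\alpha)\}\ge1-\kappa-o(1). \tag{5.2}$$

Taking nonrandom $\delta=\delta'$ and letting $\kappa\uparrow1$ gives $\liminf W_n/D_n\ge1$. In Theorem 5.3 a) we have $D_n(\alpha')/D_n(\alpha)\sim L^{-1/q}\to0$, so (5.2) gives $\liminf\delta/D_n(\alpha)\ge1$.

For the upper bounds, apply Lemma A.3 at level $\alpha/(1+C\eta)$, which also satisfies C3. This multiplies $D_n$ by $(1+C\eta)^{1/q}+o(1)$. As $\eta$ is arbitrary, (4.2) gives $\limsup W_n/D_n\le1$. This completes Theorems 5.2 a) and 5.3 a). In the same way (4.1) gives Theorem 5.3 b). ∎

*Proof of Theorem 5.2 b)*

Take $\rho=\varepsilon$ and $\kappa=1/2$, so that $\mu^2\to1/4$. For an $\alpha$-honest band, the event $f_1(\tau')\in\mathcal C(\tau')$ has $P_1$-probability at least $1/2-o(1)$. By Cauchy–Schwarz its $P_0$-probability is at least $e^{-1/4}/4-o(1)$. Also $P_0\{0\notin\mathcal C(\tau')\}=O(\alpha)$. Hence $|\mathcal C(\tau')|\ge D/2$ with $P_0$-probability at least $1/6$ for large $n$. Lemma 3.1 b), applied to the length, gives the lower bound.

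For the upper bound use (4.3), and put $J_0=\lceil\log_2L\rceil$. By (3.3) all the cutoffs eventually lie between 1 and $\sqrt n$. In the notation of Appendix A, write $F^{(j)}-\tilde f=b_j+\xi_j$, with $b_j$ nonrandom and $\xi_j$ centred normal. Then

$$\|b_j\|^2\le4^{mj}\alpha D^2/M,\qquad \operatorname{var}\xi_j(t)\le3\cdot2^{-j}D^2.$$

Let $G_j=\{|b_j(\tau)|>A_0D\}$ and $G_j'=\{|\xi_j(\tau)|>A_0D\}$. Lemma A.1 and the normal tail bound give

$$P(G_j)\le4^{mj+1}\alpha/(MA_0^2),\qquad P(G_j'\mid\tau)\le2\exp(-2^jA_0^2/6).$$

A miss requires $G_j\cup G_j'$ for every $j$. Considering the last $j$ at which $G_j$ fails shows that a miss implies $G_0$, or $G'_{J_0}$, or some $G_j'\cap G_{j+1}$. For $A_0\ge4$ the total probability is at most $CA_0^{-2}\alpha+2\alpha^{A_0^2/6}$. This is eventually below $\alpha$ if $A_0$ is a large constant depending on $m$. The expected length is at most

$$6A_0D+2\sum_jE\{|\xi_j(\tau)|+|b_j(\tau)|\}\le CD+C\sqrt\alpha\,L^mD+O(J_0n^{-1/2}),$$

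and the last two terms are $o(D)$. ∎

*Proof of Corollary 5.1*

Suppose the assertion fails for a given $c$. Then there are $x_i\to\infty$ and arbitrarily large $n_i$ at which $f^*\pm x_i\hat T^{1/2}$ is $\alpha_i$-honest, where $\alpha_i=c(\log x_i)^{2m}x_i^{-q}$. Choose the $n_i$ so that C3 holds along this subsequence. By (5.2) with $\kappa=1/2$,

$$\sup_fP_f\{4x_i\hat T^{1/2}>D_{n_i}(\alpha_i)\}\ge1/2-o(1).$$

But eventually $D_{n_i}(\alpha_i)\ge(M/c)^{1/q}x_ir_{n_i}$. Markov's inequality bounds the left side by $Cc^{2/q}$, which is a contradiction for small $c$. ∎

## REFERENCES

Armstrong, T. B., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90, 2567–2602.

Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* 109, 1054–1070.

Carlen, E. A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.* 19, 373–405.

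Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* 3, 215–228.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2695–2725.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99, 145–170.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99, 277–303.

Hall, P., Kerkyacharian, G. and Picard, D. (1998). Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.* 26, 922–942.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38, 737–743.

Ma, T., Verchand, K. A. and Samworth, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.

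Nemirovskii, A. S. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* 23, 1–11.

Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* 13, 984–997.

Nychka, D. A frequency interpretation of Bayesian "confidence" intervals for smoothing splines. Institute of Statistics Mimeo Series No. 1699, North Carolina State University.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16, 120–133.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12, 898–916.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. R. Statist. Soc. B* 45, 133–150.

## APPENDIX A

Assume C1 and C2, with $B=1$ and $n$ large. Let $\theta_l$ be the Fourier coefficients of $f$, and let $\Pi_\nu$ be the projection onto frequencies $|l|\le\nu$. Define $\tilde f$ by replacing $\theta_l$ with $E\hat\theta_l=\sum_j\theta_{l+jn}$ for $|l|\le n^{3/4}$.

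For $1\le\nu\le n^{3/4}$, the process $F_\nu-\Pi_\nu\tilde f$ has independent $N(0,\varepsilon^2)$ coefficients in the real trigonometric basis. Its variance at each point is at most $3\nu\varepsilon^2$. Let $\tau^*$ be uniform on $(\tau-1/n,\tau]$, so that it is marginally uniform on $(0,1]$.

**Lemma A.1**

a) Uniformly over $\mathcal F$, $\sup|\tilde f-f|=O(n^{-1/2})$ and $\|\tilde f^{(m)}\|\le1+o(1)$.

b) Suppose that $v$ changes by at most $\delta$ over distances up to $1/n$. Then $Ev(\tau)^2\le(\|v\|+\delta)^2$, and $P\{|v(\tau)|>x\}\le4\|v\|^2/x^2$ for $x\ge2\delta$. If $v$ comes from $\tilde f$ by a Fourier multiplier bounded by 1, one may take $\delta=2n^{-1/2}$.

c) For periodic $v$ and $1/n\le w\le1/4$, $E\|v\|_{\tau,w}^2\le3w\|v\|^2$.

*Proof*

a) Cauchy–Schwarz gives $\sum_{|l|>n/2}|\theta_l|\le Cn^{1/2-m}$, which bounds $\sup|\tilde f-f|$. For $|l|\le n^{3/4}$ it also gives

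$$\Big|\sum_{j\ne0}\theta_{l+jn}\Big|^2\le Cn^{-2m}\sum_{j\ne0}|l+jn|^{2m}|\theta_{l+jn}|^2.$$

Thus $\|(\tilde f-f)^{(m)}\|^2\le Cn^{-m/2}$.

b) Compare $v(\tau)$ with $v(\tau^*)$, and use the Minkowski and Markov inequalities. The last claim follows from $\|v'\|\le\|\tilde f^{(m)}\|\le2$.

c) Each point lies in at most $2nw+1$ of the windows. ∎

**Lemma A.2** For each $\eta>0$ there is a $Q\ge1$ with the following property. If a periodic $v\in W_2^m$ has only frequencies $|l|>\nu$, and $w\ge Q/\nu$, then

$$\big|\{t\in[0,1]:|v(t)|\ge x,\ \|v\|_{t,w}\le y\}\big|\le(1+\eta)M\,x^{-q}y^{4m}\|v^{(m)}\|^2 .$$

*Proof*

Let $E$ be this set, extended periodically. Take a smooth $\psi$ supported in $[0,1]$ with $0\le\psi\le1$, and put $\psi_s(t)=\psi((t-s)/w)$. If $E$ meets $\{\psi_s=1\}$, then $\|\psi_sv\|\le y$. So for every $s$, (3.1) gives

$$|E\cap\{\psi_s=1\}|\le Mx^{-q}y^{4m}\|(\psi_sv)^{(m)}\|^2.$$

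Integrate over $s\in[0,1]$. The left side becomes $w\,|\{\psi=1\}|\,|E\cap[0,1]|$. For the right side, use Leibniz's rule, Minkowski's inequality and $\|v^{(m-i)}\|\le\nu^{-i}\|v^{(m)}\|$ to get

$$\int_0^1\|(\psi_sv)^{(m)}\|^2ds\le w\|v^{(m)}\|^2\Big\{1+\sum_{i=1}^m\binom mi\|\psi^{(i)}\|Q^{-i}\Big\}^2 .$$

Choose $|\{\psi=1\}|$ close to 1, and then $Q$ large. ∎

**Lemma A.3** For each $\eta\in(0,1/10)$ there are $Q,A,\Lambda$, depending only on $\eta$ and $m$, such that the following holds. Under C3, with $D=D_n(\alpha)$, for large $n$ and all $f\in\mathcal F$,

$$P\{|\hat f(\tau)-f(\tau)|>(1+4\eta)D\}\le(1+C\eta)\alpha,$$

$$P\{|\check f(\tau)-f(\tau)|>(\tfrac12+5\eta)D\}\le(1+C\eta)\alpha .$$

Here $C$ depends only on $m$.

*Proof*

Take $Q$ from Lemma A.2. We condition on $V$ until Step 4. Constants $C$ depend only on $m$. The symbols $c$, $O$ and $o$ may also depend on $\eta,Q,A,\Lambda$, but are uniform in $f$ and $V$. Gaussian concentration refers to the bound $P(G>EG+x)\le e^{-x^2/(2\lambda^2)}$ for a $\lambda$-Lipschitz function $G$ of a standard normal vector.

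Write $\Delta_j=u_j+\xi_j$, where $u_j$ is the mean. Put $\xi_{-1}=F_{\nu_0}-\Pi_{\nu_0}\tilde f$ and $b_j=(1-I_j)u_j$. Then

$$\hat f-\tilde f=\Big(\xi_{-1}+\sum_jI_j\xi_j\Big)-\sum_jb_j-(\tilde f-\Pi_{\nu_J}\tilde f). \tag{A.1}$$

From (3.3) and the definitions,

$$L_j=L+(2m+1)\log x_j-\log(2L/M),\qquad\|u_j\|\le C(h/x_j)^m,\qquad\operatorname{var}\xi_j(t)\le\frac{3x_{j+1}D^2}{2L}.$$

Also $Lx_0\to0$ and $x_J\ge n^{1/4}/\Lambda$ eventually. The norm $\|\xi_j\|_{t,w_j}$ has Lipschitz constant at most $\varepsilon$ and mean at most $\varepsilon\sqrt{12Q\Lambda}$.

Let $E_j=\{\|u_j\|_{\tau,w_j}>\eta\rho_j\}$. This event depends on $\tau$ but not on the noise. If $x_j>1/L$, then $L_j\ge L-O(\log L)$, and Lemma A.1 c) with (3.3) gives

$$P(E_j)=O(\alpha x_j^{-2m-1}). \tag{A.2}$$

*Step 1: the noise.* We show that the first term of (A.1) exceeds $\eta D$ in absolute value at $\tau$ with probability $o(\alpha)$.

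The sum of $|\xi_j(t)|$ over $j=-1$ and the indices with $x_j\le1/L$ has mean and Lipschitz constant $O(D/L)$. It exceeds $\eta D/2$ with probability at most $e^{-cL^2}$.

If $x_j>1/L$ and $I_j(\tau)=1$, but $E_j$ fails, then $\|\xi_j\|_{\tau,w_j}>(1+\eta)\rho_j$. For large $n$ this has probability at most $e^{-(1+\eta)L_j}$. These bounds form a geometric series with sum $o(\alpha)$. By (A.2), the events $E_j$ with $x_j>\sqrt L$ also have total probability $o(\alpha)$.

There remain $O(\log L)$ indices, with $1/L<x_j\le\sqrt L$. For each of them, conditioning on $\tau$ gives

$$P\{E_j,\ |\xi_j(\tau)|>DL^{-1/8}\}=O(\alpha L^{2m+1})\exp(-cL^{1/4}).$$

Outside an event of probability $o(\alpha)$, they contribute $O(DL^{-1/8}\log L)=o(D)$.

*Step 2: high frequencies.* Let $S=\sum_{x_j\ge A}|u_j|+|\tilde f-\Pi_{\nu_J}\tilde f|$. Then $\|S\|\le C(h/A)^m$. Over distances up to $1/n$, $S$ changes by $O(n^{-1/2}\log n)=o(D)$. Lemma A.1 b) gives

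$$P\{S(\tau)>\eta D\}\le C\eta^{-2}A^{-2m}\alpha.$$

*Step 3: low frequencies.* There are $O(L)$ indices with $x_{j+1}\le1/A$, and they have $\rho_j\le\rho$. Outside an event of probability $O(L\alpha^2)$, all of them satisfy $\|\xi_j\|_{\tau,w_j}\le2\rho$. In that case $b_j(\tau)\ne0$ implies $\|u_j\|_{\tau,w_j}\le4\rho$.

The Sobolev inequality on an interval gives, after rescaling,

$$|u_j(t)|\le C\big(w^{-1/2}\|u_j\|_{t,w}+w^{m+1/2}\|u_j^{(m+1)}\|_{t,w}\big).$$

Put $y_j=x_{j+1}^{1/(4m+6)}$ and $w=C_1h/y_j^2$. Here $C_1\ge1$ depends only on $m$ and is chosen so that $4C\rho w^{-1/2}\le y_jD/2$. If $A$ is large, then $1/n\le w\le w_j$.

Now $|b_j(\tau)|>y_jD$ forces the derivative term to exceed $y_jD/2$. Since $\|u_j^{(m+1)}\|\le C\nu_{j+1}$, Lemma A.1 c) bounds the probability of this by

$$\frac{Cw^{2m+2}\nu_{j+1}^2}{y_j^2D^2}\le C\alpha\,y_j^{-4m-6}x_{j+1}^2=C\alpha x_{j+1}.$$

These bounds sum to at most $C\alpha/A$, and $\sum y_j\le CA^{-1/(4m+6)}$.

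Fix $A$, independently of $\Lambda$, so that $\sum y_j\le\eta$ and the exceptional probabilities in Steps 2 and 3 total at most $\eta\alpha+o(\alpha)$. Let $b$ be the sum of $b_j(\tau)$ over the critical indices. By (A.1) and Lemma A.1 a), for large $n$,

$$P\{|\hat f(\tau)-f(\tau)+b|>4\eta D\}\le2\eta\alpha. \tag{A.3}$$

*Step 4: the critical frequencies.* For critical $j$ we have $\rho_j\sim\rho$ and $P(E_j)=O(\alpha)$. Suppose that $I_j(\tau)=0$ and $\|u_j\|_{\tau,w_j}>(1+3\eta)\rho_j$. Then $E_j$ occurs and $\|\xi_j\|_{\tau,w_j}>\eta\rho_j$. Conditioning on $\tau$ shows that this has probability $o(\alpha)$.

Outside that event, $|b_j(\tau)|>yD$ implies

$$|u_j(\tau^*)|\ge yD-2n^{-1/2}\quad\text{and}\quad\|u_j\|_{\tau^*,w_j/2}\le(1+3\eta)\rho_j.$$

For fixed $y>0$, Lemma A.2 and the definition of $D$ therefore give

$$P\{|b_j(\tau)|>yD\}\le\{(1+3\eta)^{4m+1}y^{-q}+o(1)\}\,\alpha.$$

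There are either one or two critical indices, and the second case has probability $2\log A/\log\Lambda$ over $V$. Use $y=1$ in the first case and $y=1/2$ in the second. Choose $\Lambda>A^2$ so that $2^{q+2}\log A/\log\Lambda\le\eta$. Averaging over $V$ gives

$$P(|b|>D)\le(1+C\eta)\alpha. \tag{A.4}$$

Together with (A.3), this proves the first assertion.

*Step 5: moving the centre.* At $\tau$, the sum inside the bracket in (4.2) is $b+\zeta$, where $|\zeta|$ is at most the sum of the critical $|\xi_j(\tau)|$. By Lemma A.1 b), the sum of the critical $|u_j(\tau)|$ exceeds $\eta D$ with probability $O(\alpha)$. Given $\tau$, each critical $\xi_j(\tau)$ has variance $O(D^2/L)$. Hence

$$P(|b|>\eta D,\ |\zeta|>\eta D)=o(\alpha).$$

If $|b|\le D$, and either $|b|\le\eta D$ or $|\zeta|\le\eta D$, then

$$\big|[b+\zeta]_{D/2}-b\big|\le(\tfrac12+\eta)D.$$

The second assertion now follows from (A.3) and (A.4). ∎

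## APPENDIX B

We compute $M_m$. Write $d(g)=|\{|g|\ge1\}|$ and $\|g\|_*^2=\|g\|^2+\|g^{(m)}\|^2$. Let $c_m=(2m+1)^{2m+1}/(2m)^{2m}$. The arithmetic–geometric mean inequality gives $c_m\|g\|^{4m}\|g^{(m)}\|^2\le\|g\|_*^q$, with equality after a suitable dilation. Hence

$$M_m=c_m\sup_gd(g)/\|g\|_*^q. \tag{B.1}$$

Suppose first that $m=1$ and $d(g)>0$. Since $g^2+g'^2\ge|(g^2)'|$, each half-line beyond the extreme points of $\{|g|\ge1\}$ contributes at least 1 to $\|g\|_*^2$. Thus $\|g\|_*^2\ge2+d(g)$. Equality holds for a plateau of height 1 with tails decaying exponentially at unit rate. The maximum of $d/(2+d)^3$ is $1/27$, so $M_1=1/4$.

Now let $m\ge2$. The function $K$ is the reproducing kernel for $\|\cdot\|_*$, and $K(0)=1/\{2m\sin(\pi/2m)\}\ge1/\pi$. Put $k=K/K(0)$. Integration by parts gives $|k(t)|\le1/t$ for $t>0$. Therefore

$$\Psi(t):=t(1+|k(t)|)^{2m+1}\le\bar\Psi(t):=t(1+1/t)^{2m+1},$$

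and $\bar\Psi$ is convex.

Let $d=d(g)>0$, and let $t\ge d$ be the diameter of $\{|g|\ge1\}$. Apply Cauchy–Schwarz to the sum or difference of the values of $g$ at the two extreme points. This gives

$$\|g\|_*^2\ge\frac2{K(0)(1+|k(t)|)}.$$

Also $\|g\|_*^2\ge d$. Use the first bound when $d\le2\pi$, distinguishing $t\le2\pi$ from $t>2\pi$, and use the second when $d>2\pi$. In all cases,

$$\Big(\frac2{K(0)}\Big)^{2m+1}\frac{d(g)}{\|g\|_*^q}\le\max\Big\{\max_{0<t\le2\pi}\Psi(t),\ \bar\Psi(2\pi)\Big\}. \tag{B.2}$$

We claim that there is a $d_0\le3/2$ such that $k$ is positive and concave on $[0,d_0]$, and the right side of (B.2) equals $\Psi(d)$ for some $d\le d_0$. Granting this, put

$$g(t)=\frac{k(t-d/2)+k(t+d/2)}{1+k(d)}.$$

This function equals 1 at $\pm d/2$ and is concave between these points, so $d(g)\ge d$. It has $\|g\|_*^2=2/\{K(0)+K(d)\}$. It therefore attains equality in (B.2), and (B.1) gives (3.2). It remains to verify the claim.

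*The case $m=2$.* Here $k(t)=e^{-x}(\cos x+\sin x)$ with $x=t/\sqrt2$. This is positive and concave for $0\le x\le\pi/4$, so take $d_0=\sqrt2\,\pi/4$.

For $\pi/4\le x\le2$, the derivative of $\Psi$ has the sign of $1+k-10xe^{-x}\sin x$. The function $10xe^{-x}\sin x$ is log-concave and exceeds $2.4$ at both ends. Hence $\Psi$ decreases on this range. On $[2\sqrt2,2\pi]$, convexity and evaluation at the ends give $\bar\Psi<13.2$. Since $\Psi>14$ at $x=0.58$, the claim follows.

*The case $m\ge3$.* The density proportional to $1/(1+u^{2m})$ on $(0,\infty)$ has moments

$$\mu_i=\frac{\sin(\pi/2m)}{\sin((i+1)\pi/2m)},\qquad i=2,4.$$

In particular $\mu_2\le1/2$. Thus $k(t)\ge1-t^2/4>0$ on $[0,3/2]$, and $\Psi(0.7)\ge0.7\,(1.8775)^{2m+1}$.

Take $d_0=3/2$ if $m=3$, and $d_0=\sqrt2$ if $m\ge4$. For $m=3$, the lower bound on $\Psi(0.7)$ exceeds 57, while $\bar\Psi(d_0)$ and $\bar\Psi(2\pi)$ are below 54. For $m=4$ the corresponding numbers are 202 and 175. The comparison persists for larger $m$ because $1.8775>1+1/\sqrt2$. By convexity of $\bar\Psi$, the maximum in (B.2) is attained in $(0,d_0]$.

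For concavity when $m=3$, the residue formula gives

$$k''(t)=-\tfrac12e^{-t/2}\{2\cos(\sqrt3\,t/2)-e^{-t/2}\}.$$

The expression in braces is concave on $[0,3/2]$ and positive at both ends. When $m\ge4$ we have $\mu_4\le\mu_2$, so $-k''(t)\ge\mu_2-\mu_4t^2/2\ge0$ on $[0,\sqrt2]$. This proves the claim and (3.2). ∎
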